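# Energy Estimates for Quadratic-Bilinear Control Systems beyond Small Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algebraic Gramians $P$ and $Q$ that Benner and Goyal introduced for balanced truncation of quadratic-bilinear (QB) systems with a stable linear part. The known estimates linking these matrices to the dynamics require small states, or inputs that are small relative to the time horizon. We remove these restrictions by passing to the logarithm and to fractional powers of the Gramians, which we assume to exist.

In normalized coordinates, which can always be found, every square-integrable trajectory from the origin satisfies $x^TP^{-\theta}x\le |x|^2+\delta$, where $\delta$ is a normalization constant. The exponent $\theta>0$ is explicit and depends only on the normalization constants and the $L_2$ norms of input and state. A corresponding estimate holds for the output energy. If $P>0$ and the input-to-state $L_2$ gain is finite, we obtain a logarithmic lower bound for the controllability energy on the whole state space.

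The loss in the exponent is unavoidable. Within a fixed normalized class, the best dimension-independent exponent at input energy $E$ lies between $(1+4Ee^{5E})^{-1}$ and $(1+cEe^{cE})^{-1}$ for an absolute constant $c>0$. As an application, for positive definite Gramians with a singular value gap, we bound the error of balanced truncation by a power of the first neglected singular value. The constant and the exponent depend on both models and on the norms of their trajectories.

## 1. Introduction

Balanced truncation reduces a large control system by discarding states that are expensive to reach and have little effect on the output. For linear systems, both properties are measured exactly by two Gramians [11]. For nonlinear systems they are measured by energy functionals $L_c$ and $L_o$, which solve partial differential equations [15]. One may approximate these functionals by Taylor series [5], or impose incremental assumptions on the vector field [4]. A third approach keeps constant matrices as Gramians and asks what they say about the energies.

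We follow the third approach for QB systems
$$
\dot x=f(x,u):=Ax+H(x\otimes x)+\sum_{k=1}^mN_kxu_k+Bu,\qquad y=Cx, \tag{1.1}
$$
where $x(t)\in\mathbb R^n$ and $A$ is stable. Building on the bilinear theory [1, 7], Benner and Goyal [2] define Gramians $P$ and $Q$ through Volterra kernels. Their justification for balancing these matrices is the pair of inequalities
$$
L_c(x)\ge\tfrac12x^TP^{-1}x,\qquad L_o(x)\le\tfrac12x^TQx, \tag{1.2}
$$
stated on unspecified neighborhoods of the origin [2, Theorems 4.1 and 4.2].

For $H=0$, Redmann [13] proved a reachability estimate that holds for all $L_2$ inputs. For $H\ne0$, the strongest result known to us is his recent bound of the output on $[0,T]$ by a multiple of $\operatorname{tr}(CPC^T)^{1/2}$ [14, Theorem 2.13]. It requires the convergence of a series in the input, for which [14, (18)] gives the sufficient condition
$$
\exp(2\|u\|_{L_2}^2)\,T^2\|u\|_{L_\infty}^2<2.
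$$
Neither [2] nor [14] shows that a small positive eigenvalue of $P$ marks an unimportant direction when the input is large or the horizon is long.

We show that it does, and we determine to what extent. In normalized coordinates, and along every square-integrable trajectory from the origin, the component in an eigendirection of $P$ with eigenvalue $p$ is $O(p^{\theta/2})$. The exponent depends on two normalization constants and the $L_2$ norms of input and state. It has no further dependence on the dimension, the horizon or $P$. It tends to one for small inputs, so that for $P>0$ we recover (1.2) up to a factor $1+o(1)$. This factor is needed in the first inequality, which fails as literally stated (Example 4.6).

The proofs use the classical interpolation theory of quadratic forms [6, 9]. The bilinear terms are handled by completing squares, as in [13]. An exponent that decreases along a trajectory is familiar from the radius of analyticity for the Euler equations [10], and one of our examples modifies the dyadic shell model, see [8]. The new step is a closed scalar differential inequality for a suitable function of $P$ (Lemma 3.2).

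Section 2 collects background material. In Section 3 we derive inequalities for interpolated Gramians. Section 4 contains the energy estimates and their application to model order reduction (MOR). Section 5 proves optimality, and Section 6 evaluates the constants for Burgers' equation.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|z|_X^2=z^TXz$. If $P\ge0$ is singular, functions of $P^{-1}$ are taken on $\operatorname{Im}P$. Without loss of generality, $H=[H_1,\dots,H_n]$ is symmetric, that is, $H(v\otimes w)=H(w\otimes v)$. We put $H^{(2)}=[H_1^T,\dots,H_n^T]$.

### 2.1. Gramians and energy functionals

Consider the inequalities
$$
AP+PA^T+H(P\otimes P)H^T+\sum_kN_kPN_k^T+BB^T\le0, \tag{2.1}
$$
$$
A^TQ+QA+H^{(2)}(P\otimes Q)(H^{(2)})^T+\sum_kN_k^TQN_k+C^TC\le0. \tag{2.2}
$$
The Gramians of [2] are series of positive semidefinite terms. When they converge, they satisfy (2.1) and (2.2) with equality [2, Theorems 3.1 and 3.2]. Our estimates hold for arbitrary solutions $P,Q\ge0$ of the inequalities. Our counterexamples use the Gramians themselves.

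The following facts are standard. For (b), compare [2, Theorem 4.5].

**Lemma 2.1.**

(a) *If some $D\ge0$ satisfies (2.1), then the reachability Gramian exists and is at most $D$. The same holds for (2.2) and the observability Gramian.*

(b) *If $P\ge0$ satisfies (2.1), then $\operatorname{Im}P$ contains $\operatorname{Im}B$ and is invariant under $A$, the $N_k$, and $x\mapsto H(x\otimes x)$. Hence solutions of (1.1) that start in $\operatorname{Im}P$ remain there.*

*Proof.* (a) The map
$$
\Phi(X)=\int_0^\infty e^{At}\Big(H(X\otimes X)H^T+\sum_kN_kXN_k^T+BB^T\Big)e^{A^Tt}\,dt
$$
is monotone on positive semidefinite matrices, and $\Phi(D)\le D$. By the recursion in the proof of [2, Theorem 3.1], each partial sum of the series is at most the image under $\Phi$ of the preceding one. Thus all partial sums are at most $D$. The argument for $Q$ is the same.

(b) Testing (2.1) with $v\in\operatorname{Ker}P$ gives $B^Tv=0$, $PN_k^Tv=0$ and $(P\otimes P)H^Tv=0$. The semidefinite left side of (2.1) then annihilates $v$, so $PA^Tv=0$. ∎

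The controllability energy $L_c(x_0)$ is the infimum of $\frac12\int_{-\infty}^0|u|^2dt$ over all solutions with $x(-\infty)=0$ and $x(0)=x_0$. The observability energy $L_o(x_0)$ is the supremum of $\frac12\int_0^\infty|y|^2dt$ over $\|u\|_{L_2}\le\alpha$, where $x(0)=x_0$ and the term $Bu$ is omitted from (1.1). The additional $L_\infty$ constraint on $u$ used in [2] will not be needed.

By a *trajectory* we mean a solution of (1.1) on $[0,T)$, $0<T\le\infty$, for which
$$
E:=\int_0^T|u|^2dt\qquad\text{and}\qquad J:=\int_0^T|x|^2dt
$$
are finite. Any solution with an $L_2$ input is a trajectory up to any finite time at which it still exists.

### 2.2. Interpolation of quadratic forms

For $0\le\theta\le1$ and $\lambda\ge0$, define
$$
\varphi_\theta(\lambda)=\int_0^\lambda(1+t)^{\theta-1}dt=
\begin{cases}\log(1+\lambda),&\theta=0,\\ \big((1+\lambda)^\theta-1\big)/\theta,&\theta>0.\end{cases}
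$$
This function increases in both variables. Since $1+\lambda\lambda'\le(1+\lambda)(1+\lambda')$, we have
$$
\varphi_\theta(\lambda\lambda')\le\varphi_\theta(\lambda)+\varphi_\theta(\lambda')+\theta\varphi_\theta(\lambda)\varphi_\theta(\lambda'). \tag{2.3}
$$
For $X_0>0$, $X_1\ge0$ and $0<\theta<1$, the weighted geometric mean is
$$
X_0\#_\theta X_1=X_0^{1/2}\big(X_0^{-1/2}X_1X_0^{-1/2}\big)^\theta X_0^{1/2}.
$$
We need the following classical facts, which are verified in Appendix A.

**Lemma 2.2.**

(a) *For $0\le\theta<1$ there is a probability measure $\mu_\theta$ on $(0,1)$ such that $\varphi_\theta(\lambda)=\int\frac{\lambda}{1+s\lambda}\,d\mu_\theta(s)$.*

(b) *Let $X_\theta=X_0\#_\theta X_1$. For $s>0$, put*
$$
K_s(z;X_0,X_1)=\min_{z=z_0+z_1}\big(s|z_0|_{X_0}^2+|z_1|_{X_1}^2\big).
$$
*The minimizer satisfies $sX_0z_0=X_1z_1=:g_s$. With $d\nu_\theta=\frac{\sin\pi\theta}{\pi}s^{\theta-2}ds$ on $(0,\infty)$,*
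$$
\int K_s\,d\nu_\theta=|z|_{X_\theta}^2,\qquad \int g_s\,d\nu_\theta=X_\theta z,\qquad \int s|z_0|_{X_0}^2\,d\nu_\theta=(1-\theta)|z|_{X_\theta}^2 .
$$

(c) *Let $(Y_0,Y_1)$ be a second such pair. If $|Fz|_{Y_i}\le c_i|z|_{X_i}$ for all $z$ and $i=0,1$, then $|Fz|_{Y_0\#_\theta Y_1}\le c_0^{1-\theta}c_1^\theta|z|_{X_\theta}$.*

## 3. Interpolated Gramians for QB Systems

Functions of a Gramian depend on the choice of coordinates, so we fix this choice first.

### 3.1. Normalized realizations

**Definition 3.1.** The system (1.1) is *normalized*, with constants $\delta>0$, $\gamma\ge1$ and a matrix $R>0$, if
$$
A+A^T+HH^T+\gamma^{-1}\sum_kN_kN_k^T\le-\delta I, \tag{3.1}
$$
$$
A^TR+RA+H^{(2)}(I\otimes R)(H^{(2)})^T+\gamma^{-1}\sum_kN_k^TRN_k+C^TC\le-\delta R. \tag{3.2}
$$

Every system with stable $A$ has a normalized realization. First choose coordinates in which $A+A^T\le-2\delta I$. Then replace $x$ by $\rho x$, which divides $H$ and $C$ by $\rho$. For large $\rho$ and $\gamma$, both inequalities hold with $R=I$.

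Normalization does not restrict $B$ or the size of the state, and $P$ may be arbitrarily ill-conditioned in these coordinates. The reachability estimates use only (3.1).

### 3.2. Functions of the reachability Gramian

For $x\in\operatorname{Im}P$, define
$$
S_\theta(x)=x^T\varphi_\theta(P^{-1})x .
$$
Thus $S_0(x)=x^T\log(I+P^{-1})x$ and $S_1(x)=x^TP^{-1}x$. Moreover,
$$
x^TP^{-\theta}x\le|x|^2+\theta S_\theta(x). \tag{3.3}
$$
By Lemma 2.2(a),
$$
S_\theta(x)=\int x^T(P+sI)^{-1}x\,d\mu_\theta(s),\qquad0\le\theta<1. \tag{3.4}
$$

**Lemma 3.2.** *Assume (2.1) and (3.1), and let $0\le\theta<1$. Along any solution in $\operatorname{Im}P$, the function $S(t)=S_\theta(x(t))$ satisfies, almost everywhere,*
$$
\dot S\le\big(2|x|^2+\gamma|u|^2+\theta S\big)S+|u|^2-\delta\max\{0,(1-\theta)S-|x|^2\}. \tag{3.5}
$$

*Proof.* Fix $s>0$, and put $X=P+sI$, $M=P\otimes P+sI$ and $z=X^{-1}x$. Add $s$ times (3.1) to (2.1). Since $P+\gamma^{-1}sI\ge\gamma^{-1}X$, we get
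$$
AX+XA^T+HMH^T+\gamma^{-1}\sum_kN_kXN_k^T+BB^T\le-\delta sI .
$$
The derivative of $x^TX^{-1}x$ is $2z^Tf(x,u)$. Its terms satisfy
$$
\begin{aligned}
2z^TAx&=z^T(AX+XA^T)z,\\
2z^TH(x\otimes x)&\le z^THMH^Tz+|x\otimes x|_{M^{-1}}^2,\\
2u_kz^TN_kx&\le\gamma^{-1}z^TN_kXN_k^Tz+\gamma u_k^2\,x^TX^{-1}x,\\
2z^TBu&\le z^TBB^Tz+|u|^2 .
\end{aligned}
$$
Consequently,
$$
\frac d{dt}x^TX^{-1}x\le-\delta s|z|^2+|x\otimes x|_{M^{-1}}^2+\big(1+\gamma x^TX^{-1}x\big)|u|^2. \tag{3.6}
$$

We integrate (3.6) against $\mu_\theta$. Let $\lambda_i$ be the reciprocals of the positive eigenvalues of $P$, and let $\xi_i$ be the coordinates of $x$ in corresponding orthonormal eigenvectors. By (2.3),
$$
\int|x\otimes x|_{M^{-1}}^2\,d\mu_\theta=\sum_{i,j}\xi_i^2\xi_j^2\varphi_\theta(\lambda_i\lambda_j)\le2|x|^2S+\theta S^2 .
$$
Furthermore,
$$
\int s|z|^2d\mu_\theta=\sum_i\xi_i^2\int\frac{s\lambda_i^2}{(1+s\lambda_i)^2}\,d\mu_\theta=\sum_i\xi_i^2\big(\varphi_\theta(\lambda_i)-\lambda_i\varphi_\theta'(\lambda_i)\big).
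$$
This quantity is nonnegative. It is also at least $(1-\theta)S-|x|^2$, because $\lambda\varphi_\theta'(\lambda)\le(1+\lambda)^\theta=1+\theta\varphi_\theta(\lambda)$. ∎

The only term in (3.5) that is superlinear in $S$ carries the factor $\theta$. Taking $\theta$ small can therefore replace the assumption that the input is small.

### 3.3. Fractional powers of the observability Gramian

For $0<\theta<1$, let $Q_\theta=R\#_\theta Q$. When $R=I$, this is $Q^\theta$. In general, Hölder's inequality gives $|z|_{Q_\theta}\le|z|_R^{1-\theta}|z|_Q^\theta$.

**Lemma 3.3.** *Assume (2.2) and (3.2). Then*
$$
A^TQ_\theta+Q_\theta A+H^{(2)}(P^\theta\otimes Q_\theta)(H^{(2)})^T+\gamma^{-1}\sum_kN_k^TQ_\theta N_k+C^TC\le-(1-\theta)\delta Q_\theta .
$$

*Proof.* Let $G=[H^{(2)},N_1^T,\dots,N_m^T,C^T]^T$ and
$$
Y_0=\operatorname{diag}(I\otimes R,\ \gamma^{-1}I_m\otimes R,\ I),\qquad Y_1=\operatorname{diag}(P\otimes Q,\ \gamma^{-1}I_m\otimes Q,\ I).
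$$
Then $Y_0\#_\theta Y_1=\operatorname{diag}(P^\theta\otimes Q_\theta,\gamma^{-1}I_m\otimes Q_\theta,I)$. Split a vector $z$ as in Lemma 2.2(b) for the pair $(R,Q)$. From (3.2), (2.2) and $\gamma\ge1$, we obtain
$$
\begin{aligned}
2g_s^TAz&=2s\,z_0^TRAz_0+2z_1^TQAz_1\\
&\le-\delta s|z_0|_R^2-s|Gz_0|_{Y_0}^2-|Gz_1|_{Y_1}^2\\
&\le-\delta s|z_0|_R^2-K_s(Gz;Y_0,Y_1).
\end{aligned}
$$
Integration against $\nu_\theta$ gives the claim. ∎

**Lemma 3.4.** *Assume (2.2) and (3.2). On $[\tau,T)$, let $x$ and $\tilde x$ take values in $\operatorname{Im}P$ and satisfy $\dot x=f(x,u)$ and $\dot{\tilde x}=f(\tilde x,u)-\varrho$. Put $\Delta=x-\tilde x$ and $w=x+\tilde x$. Then*
$$
\int_\tau^T|C\Delta|^2dt\le\exp\Big(\int_\tau^T\big(\gamma|u|^2+w^TP^{-\theta}w\big)dt\Big)\Big(|\Delta(\tau)|_{Q_\theta}^2+\int_\tau^T\frac{|\varrho|_{Q_\theta}^2}{(1-\theta)\delta}\,dt\Big).
$$

*Proof.* By the symmetry of $H$,
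$$
\dot\Delta=A\Delta+H(w\otimes\Delta)+\sum_ku_kN_k\Delta+\varrho.
$$
Let $b=w^TP^{-\theta}w$ and $h=\Delta^TH^{(2)}(P^\theta\otimes Q_\theta)(H^{(2)})^T\Delta$. Since $ww^T\le bP^\theta$, we have $|H(w\otimes\Delta)|_{Q_\theta}^2\le bh$. Hence
$$
\begin{aligned}
2\Delta^TQ_\theta H(w\otimes\Delta)&\le b|\Delta|_{Q_\theta}^2+h,\\
2u_k\Delta^TQ_\theta N_k\Delta&\le\gamma u_k^2|\Delta|_{Q_\theta}^2+\gamma^{-1}|N_k\Delta|_{Q_\theta}^2,\\
2\Delta^TQ_\theta\varrho&\le(1-\theta)\delta|\Delta|_{Q_\theta}^2+\frac{|\varrho|_{Q_\theta}^2}{(1-\theta)\delta}.
\end{aligned}
$$
Lemma 3.3 now yields
$$
\frac d{dt}|\Delta|_{Q_\theta}^2+|C\Delta|^2\le(b+\gamma|u|^2)|\Delta|_{Q_\theta}^2+\frac{|\varrho|_{Q_\theta}^2}{(1-\theta)\delta}.
$$
Multiply by $\exp\big(-\int_\tau^t(b+\gamma|u|^2)\big)$ and integrate. ∎

## 4. Energy Functionals and MOR for QB Systems

### 4.1. Comparison of the energies with the interpolated Gramians

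For a trajectory with $x(0)\in\operatorname{Im}P$ and for $0\le\theta<1$, define
$$
\Lambda=e^{\gamma E+2J},\qquad q_\theta=\frac{\theta\Lambda}{(1-\theta)\delta}\big(S_\theta(x(0))+E+\delta J\big).
$$
We call $\theta\in(0,1)$ *admissible* for the trajectory if $q_\theta\le\frac12$. Every sufficiently small $\theta$ is admissible. If $x(0)=0$, admissibility is the condition
$$
\theta\le\frac1{1+2(J+E/\delta)\,e^{\gamma E+2J}}, \tag{4.1}
$$
in which $P$, $n$ and $T$ do not appear. The following is our main result.

**Theorem 4.1.** *Assume (3.1), let $P\ge0$ satisfy (2.1), and consider a trajectory with $x(0)\in\operatorname{Im}P$. If $0\le\theta<1$ and $q_\theta<1$, then*
$$
\sup_{t<T}S_\theta(x(t))\le\frac{\Lambda\,(S_\theta(x(0))+E)}{1-q_\theta},\qquad \theta\int_0^TS_\theta(x)\,dt\le\log\frac1{1-q_\theta}. \tag{4.2}
$$
*In particular, for every admissible $\theta$ and all $t<T$,*
$$
x(t)^TP^{-\theta}x(t)\le|x(t)|^2+\delta,\qquad\int_0^Tx^TP^{-\theta}x\,dt\le J+\log2. \tag{4.3}
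$$
*Every trajectory from the origin satisfies*
$$
x(t)^T\log(I+P^{-1})\,x(t)\le E\,e^{\gamma E+2J}. \tag{4.4}
$$

*Proof.* By Lemma 2.1(b), the trajectory stays in $\operatorname{Im}P$. Put $S=S_\theta(x)$ and
$$
\psi(t)=\theta\int_0^tS,\qquad\omega(t)=\exp\Big(-\psi(t)-\int_0^t(2|x|^2+\gamma|u|^2)\Big).
$$
Then $\Lambda^{-1}e^{-\psi}\le\omega\le1$. By Lemma 3.2,
$$
\frac d{dt}(\omega S)\le\omega|u|^2-\delta\omega\max\{0,(1-\theta)S-|x|^2\}.
$$
Using each entry of the maximum in turn and integrating, we find
$$
\omega(t)S(t)\le S(0)+E,\qquad(1-\theta)\delta\int_0^t\omega S\le S(0)+E+\delta J .
$$
The second inequality gives
$$
1-e^{-\psi(t)}=\int_0^t\theta Se^{-\psi}\le\theta\Lambda\int_0^t\omega S\le q_\theta .
$$
Thus $e^{\psi}\le(1-q_\theta)^{-1}$. Together with the first inequality, this proves (4.2).

If $q_\theta\le\frac12$, then (4.2) gives $\theta S\le\delta q_\theta/(1-q_\theta)\le\delta$, and (4.3) follows from (3.3). Finally, (4.4) is the case $\theta=0$, in which $q_0=0$. ∎

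For any vector $v$, we have $(v^Tx)^2\le(v^TP^\theta v)(x^TP^{-\theta}x)$ and $v^TP^\theta v\le|v|^{2-2\theta}(v^TPv)^\theta$. Hence (4.3) implies
$$
|y(t)|\le\|C\|^{1-\theta}\,\|CPC^T\|^{\theta/2}\,\big(|x(t)|^2+\delta\big)^{1/2}.
$$
This is a Hölder version of the output bound in [14], valid for all trajectories from the origin. Taking $C^T$ to be a unit eigenvector of $P$ gives the eigendirection estimate from the introduction.

We say that the system has *gain* $\kappa$ if $\int_{-\infty}^0|x|^2\le\kappa\int_{-\infty}^0|u|^2$ for all solutions with $x(-\infty)=0$. We call it *energy-preserving* if $x^TH(x\otimes x)=0$ and $x^TN_kx=0$ for all $x$ and $k$. For such a system, (3.1) gives
$$
\frac d{dt}|x|^2\le-\frac\delta2|x|^2+\frac2\delta\|B\|^2|u|^2.
$$
Every $L_2$ input then produces a trajectory on $[0,\infty)$, and one may take $\kappa=4\|B\|^2/\delta^2$.

**Corollary 4.2.** *Assume (3.1), let $P>0$ satisfy (2.1), and let the system have gain $\kappa$. Put $\Gamma=\gamma+2\kappa$. Then, for every $x\in\mathbb R^n$,*
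$$
L_c(x)\ge\frac1{4\Gamma}\log\Big(1+2\Gamma\,x^T\log(I+P^{-1})\,x\Big).
$$

*Proof.* Suppose that an input of energy $E$ steers the system from $0$ at time $-\infty$ to $x$ at time $0$. Apply (4.2) with $\theta=0$ on $[t_0,0)$, and let $t_0\to-\infty$. This gives
$$
S_0(x)\le Ee^{\Gamma E}\le\frac{e^{2\Gamma E}-1}{2\Gamma}.
$$
Solve for $E/2$. ∎

Some global hypothesis is needed here. For $\dot x=-x+x^2+u/2$ the Gramian exists, but $L_c$ is bounded on $(0,\infty)$.

Next we turn to observability. The estimate is incremental, so it also covers $B\ne0$.

**Theorem 4.3.** *Let the system be normalized, and let $P,Q\ge0$ satisfy (2.1) and (2.2).*

(a) *Let $x,\tilde x$ be trajectories on $[0,T)$ that start in $\operatorname{Im}P$ and whose inputs agree on $[\tau,T)$. If $\theta$ is admissible for both, then*
$$
\int_\tau^T|y-\tilde y|^2dt\le16\,e^{\gamma E+2J+2\tilde J}\,|x(\tau)-\tilde x(\tau)|_{Q_\theta}^2 .
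$$

(b) *Omit the term $Bu$ from (1.1). If a trajectory starts at $x_0\in\operatorname{Im}P$, and $\theta\in(0,1)$ satisfies $q_\theta<1$, then*
$$
\int_0^T|y|^2dt\le\frac{e^{\gamma E+J}}{1-q_\theta}\,x_0^TQ_\theta x_0 .
$$

*Proof.* For (a), use Lemma 3.4 with $\varrho=0$. By (4.3), $\int w^TP^{-\theta}w\le2J+2\tilde J+4\log2$.

For (b), note that (2.1) remains true when $B$ is replaced by zero. Use Lemma 3.4 with $\tilde x=0$, together with (3.3) and (4.2). ∎

For an energy-preserving system without the term $Bu$, we have $J\le|x_0|^2/\delta$. Part (b) therefore gives the following bound.

**Corollary 4.4.** *In the setting of Theorem 4.3, let the system be energy-preserving. For every $\alpha\ge0$ and every $x_0\in\operatorname{Im}P$,*
$$
L_o(x_0)\le e^{\gamma\alpha^2+|x_0|^2/\delta}\,x_0^TQ_\theta x_0
$$
*whenever $\theta\in(0,1)$ is so small that*
$$
2\theta e^{\gamma\alpha^2+2|x_0|^2/\delta}\big(S_\theta(x_0)+\alpha^2+|x_0|^2\big)\le(1-\theta)\delta.
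$$

**Remark 4.5 (the local regime).** Fix a normalized system with $P>0$. While $|x|^2\le\delta/4$, inequality (3.1) gives $\frac d{dt}|x|^2\le-\frac\delta4|x|^2+c|u|^2$, with $c$ depending on the system. Thus $J=O(E)$ as $E\to0$ for solutions from the origin. The choice $\theta=1-\sqrt E$ gives $q_\theta\to0$, $\Lambda\to1$ and $S_\theta/S_1\to1$. Hence (4.2) yields
$$
L_c(x)\ge(1-o(1))\,\tfrac12x^TP^{-1}x\qquad(x\to0).
$$
In the same way, Theorem 4.3(b) gives $L_o(x)\le(1+o(1))\frac12x^TQx$ as $x$ and $\alpha$ tend to zero.

On short horizons, which is the regime of [14], the exponent one is available. For $s=0$, the derivation of (3.6) needs no normalization and gives $\dot S_1\le S_1^2+(1+S_1)|u|^2$. For $x(0)=0$, an integrating factor then gives $S_1\le Ee^E/(1-TEe^E)$ whenever $TEe^E<1$.

**Example 4.6.** The factor $1-o(1)$ cannot be omitted. The controllable system
$$
\dot x_1=-x_1+u_1,\qquad\dot x_2=-x_2+x_1^2+u_2
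$$
has the Gramian $P=\operatorname{diag}(\frac12,\frac58)$, which is the only solution of (2.1) with equality. The input $u=(2ae^t,0)$ on $(-\infty,0]$ reaches $x=(a,a^2/3)$. For every $a\neq0$,
$$
L_c(x)\le a^2<a^2+\tfrac4{45}a^4=\tfrac12x^TP^{-1}x .
$$
So the first inequality in (1.2) fails on every neighborhood of the origin.

### 4.2. The error of balanced truncation

Let $P,Q>0$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the square roots of the eigenvalues of $PQ$. Assume $\sigma_r>\sigma_{r+1}$. Write the projector onto the first $r$ balanced coordinates as $\Pi=VW^T$ with $W^TV=I_r$. The reduced system is
$$
\dot{\hat x}=W^Tf(V\hat x,u),\qquad\hat y=CV\hat x .
$$

Balanced truncation of a stable linear system at a gap in the singular values preserves stability [12]. This applies to $W^TAV$, because $AP+PA^T\le0$ and $A^TQ+QA\le0$ make $P$ and $Q$ the Gramians of a linear system with state matrix $A$. As in Section 3.1, we can therefore choose the basis $V$ so that the reduced system satisfies (3.1) with some constants $\hat\delta,\hat\gamma$. Increasing the scaling factor if necessary, we also arrange $\|V\|\le1$.

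Put $F=[A,H,N_1,\dots,N_m,B]$ and
$$
M_0=\|R^{1/2}(I-\Pi)F\|,\qquad M_1=1+\|P^{-1/2}AP^{1/2}\|.
$$

**Theorem 4.7.** *Let the system be normalized, let $P,Q>0$ satisfy (2.1) and (2.2), and let $\sigma_r>\sigma_{r+1}$. Choose $V$ as above. Let $x$ and $\hat x$ be trajectories on $[0,T)$ from the origin with the same input. Suppose that $\theta\in(0,1)$ satisfies (4.1) both for $(J,\delta,\gamma)$ and for $(\hat J,\hat\delta,\hat\gamma)$. Then*
$$
\|y-\hat y\|_{L_2}\le4e^{\gamma E/2+J+\hat J}\left(\frac{(1+\hat\delta+\|\hat x\|_{L_\infty}^2)(1+E+\hat J)}{(1-\theta)\delta}\right)^{1/2}M_0^{1-\theta}\,(M_1\sigma_{r+1})^\theta .
$$
*Moreover, $M_1\le1+3n\|A\|$.*

*Proof.* Let $\hat P=W^TPW$. In balanced coordinates one checks that
$$
PW=V\hat P,\quad V\hat PV^T\le P,\quad V^TP^{-1}V=\hat P^{-1},\quad|(I-\Pi)z|_Q\le\sigma_{r+1}|z|_{P^{-1}} .
$$
Multiply (2.1) by $W^T$ and $W$. The first two relations show that $\hat P$ satisfies (2.1) for the reduced system.

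Put $\tilde x=V\hat x$ and $v=\tilde x^TP^{-\theta}\tilde x$. Lemma 2.2(c), applied to $V$, gives $v\le\hat x^T\hat P^{-\theta}\hat x$. By (4.3) for the reduced system,
$$
v\le|\hat x|^2+\hat\delta,\qquad\int_0^Tv\,dt\le\hat J+\log2. \tag{4.5}
$$

We have $\dot{\tilde x}=f(\tilde x,u)-\varrho$, where $\varrho=(I-\Pi)F\zeta$ and $\zeta=(\tilde x,\tilde x\otimes\tilde x,u\otimes\tilde x,u)$. Let $Y=\operatorname{diag}(P,P\otimes P,I_m\otimes P,I_m)$. By (2.1),
$$
FYF^T\le APA^T-AP-PA^T\le(A-I)P(A-I)^T,
$$
so $\|P^{-1/2}FY^{1/2}\|\le M_1$. Apply Lemma 2.2(c) to $(I-\Pi)F$, with the pairs $(I,Y^{-1})$ and $(R,Q)$. This gives
$$
|\varrho|_{Q_\theta}\le M_0^{1-\theta}(M_1\sigma_{r+1})^\theta|\zeta|_{Y^{-\theta}},\qquad|\zeta|_{Y^{-\theta}}^2=(1+v)(v+|u|^2).
$$
The error bound now follows from Lemma 3.4, (4.3) and (4.5).

For the last claim, take a complex Schur form of $P^{-1/2}AP^{1/2}$. Its sum with its adjoint is negative semidefinite and has trace $2\operatorname{tr}A$, so this sum has Frobenius norm at most $2n\|A\|$. The strictly upper triangular part of the Schur form obeys the same bound, and its diagonal part has norm at most $\|A\|$. ∎

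Theorem 4.7 does not restrict the size of the input. It is not an a priori bound, since it involves $\Pi$, the normalization of the reduced system, and the reduced trajectory.

## 5. Optimality of the Estimates

For $E>0$, let $\mathcal C(E)$ consist of all trajectories from the origin with $\int|u|^2\le E$ and $\int|x|^2\le2E$. The underlying system may be any system without bilinear terms that satisfies (3.1) with $\delta=\frac12$ and has a positive definite reachability Gramian. The numbers of states and inputs and the horizon are unrestricted.

Let $\theta_*(E)$ be the supremum of all $\theta\in[0,1]$ for which $S_\theta(x(t))$ is bounded uniformly over $\mathcal C(E)$ and $t$.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all $E>0$,*
$$
\frac1{1+4Ee^{5E}}\le\theta_*(E)\le\frac1{1+cEe^{cE}} .
$$

In particular, $x^TP^{-1}x$ has no uniform bound on $\mathcal C(E)$, however small $E$ is. The proof rests on two constructions. Both use the fact that $0<P\le D$ implies $S_\theta(x)\ge x^T\varphi_\theta(D^{-1})x$, which follows from (3.4) for $\theta<1$ and is clear for $\theta=1$.

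### 5.1. Large energies

**Proposition 5.2.** *There is an absolute constant $c_0$ with the following property. For each $\ell\geq1$ there is an energy-preserving system with $2\ell$ states, $\ell+1$ inputs, no bilinear terms and gain $\frac14$. It is normalized with $\delta=\frac12$, $\gamma=1$, $R=2I$, and it has Gramians $P>0$ and $Q$. For $1\le k\le\ell$, the following hold.*

(a) *An input of energy at most $c_0k$ steers the origin to a state $x$ with*
$$
S_\theta(x)\ge\exp(-12\cdot2^{\ell-k})\,\varphi_\theta\big(2^{2^\ell}\big),\qquad0\le\theta\le1 .
$$

(b) *There are two trajectories with a common input such that $\tilde x(0)=0$, $0<S_1(x(0))\le4$, $\max\{E,J,\tilde J\}\le c_0k$, and*
$$
\int_0^\infty|y-\tilde y|^2dt\ge\exp(-12\cdot2^{\ell-k})\,2^{\theta2^\ell}\,|x(0)|_{Q_\theta}^2,\qquad0<\theta<1 .
$$

*Proof. The system.* With $a_0=a_{\ell+1}=0$, consider, for $1\le j\le\ell$,
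$$
\dot a_j=-a_j+a_{j-1}^2-a_ja_{j+1}+w_ja_j+\mathbf 1_{\{j=1\}}g_0,\qquad\dot w_j=-w_j-a_j^2+g_j. \tag{5.1}
$$
Take $x=2(a,w)$, $u=4(g_0,\dots,g_\ell)$ and $y=2a_\ell$. Then $A=-I$, the columns of $B$ are distinct coordinate vectors times $\frac12$, and $H$ is one half of the quadratic part of (5.1). The system is energy-preserving, and $\frac d{dt}|x|^2\le-|x|^2+\frac14|u|^2$. This gives the gain $\frac14$ and the bound $J\le|x(0)|^2+E/4$.

*Normalization and Gramians.* Let $D$ be diagonal, with entry $d_j>0$ at $a_j$ and entry $d_0>0$ at every $w_j$. The only equations in (5.1) that share a quadratic monomial are those of $a_{j+1}$ and $w_j$. Hence $H(D\otimes D)H^T$ is, up to a permutation, block diagonal with blocks of size at most two, and it is bounded by twice its diagonal. The entries of this diagonal bound are
$$
\tfrac12\big(\mathbf 1_{\{j>1\}}d_{j-1}^2+\tfrac12\mathbf 1_{\{j<\ell\}}d_jd_{j+1}+\tfrac12d_0d_j\big)\ \text{ at }a_j,\qquad\tfrac12d_j^2\ \text{ at }w_j .
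$$
For $D=I$, this gives $HH^T\le I$, and hence (3.1).

For $d_j=2^{-2^j}$, it gives $H(D\otimes D)H^T\le D$. Since also $BB^T\le D$, this $D$ satisfies (2.1). By Lemma 2.1(a), the Gramian exists and $P\le D\le I$. By Lemma 2.1(b), $\operatorname{Im}P$ contains the directions of $a_1$ and of all $w_j$, and then successively those of $a_2,\dots,a_\ell$. Thus $P>0$.

The Jacobian of the quadratic part of (5.1) has squared Frobenius norm at most $12|a|^2+2|w|^2$. Therefore $H^{(2)}(H^{(2)})^T\le\frac{12}{16}I$, which gives (3.2) with $R=2I$. As $P\le I$, the matrix $2I$ satisfies (2.2), so $Q$ exists.

*The input.* Fix a smooth $\chi\ge0$ with support in $(0,1)$ and integral one. Put $\chi_j(t)=\rho_j\chi(t-2j+2)$, where $\rho_j\in[0,6]$ will be chosen below and $\rho_j=0$ unless $2\le j\le k$. Define
$$
a_1(t)=\tfrac18te^{1-t},\qquad\dot a_j=(\chi_j-1)a_j+a_{j-1}^2,\quad a_j(0)=0\quad(2\le j\le\ell),
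$$
and let $w_j=a_{j+1}+\chi_j$. This is a solution of (5.1) from the origin for the inputs
$$
g_0=\dot a_1+a_1,\qquad g_j=\dot w_j+w_j+a_j^2.
$$

All $a_j$ are nonnegative, and all $e^ta_j(t)$ are nondecreasing. Put $\alpha_j=a_j(2j-1)$. Integration over $[2j-3,2j-2]$ gives $a_j(2j-2)\ge e^{-2}\alpha_{j-1}^2$. Integration over the next unit interval gives
$$
\alpha_j\ge e^{\rho_j-3}\alpha_{j-1}^2. \tag{5.2}
$$

We choose the $\rho_j$ inductively so that
$$
\alpha_j\ge\tfrac18,\qquad\|a_j\|_{L_2}\le\tfrac12,\qquad\|a_j\|_{L_\infty}\le1\qquad(j\le k). \tag{5.3}
$$
These bounds hold for $j=1$. Given them for $j-1$, let $\rho_j\geq0$ be minimal with $\alpha_j\ge\frac18$. By (5.2), $\rho_j\le6$. Let $b_j$ be the solution for $\rho_j=0$. Young's convolution inequality bounds its $L_2$ and $L_\infty$ norms by $\|a_{j-1}\|_{L_2}^2\le\frac14$. This settles the case $\rho_j=0$.

If $\rho_j>0$, then $\alpha_j=\frac18$. The function $e^t(a_j-b_j)$ is nondecreasing, vanishes for $t\le2j-2$, and is constant for $t\ge2j-1$. Hence $0\le a_j-b_j\le\frac18e^{2j-1-t}$ for $t\ge2j-2$. This difference has $L_2$ norm at most $e/(8\sqrt2)<\frac14$ and $L_\infty$ norm at most $e/8$. So (5.3) holds for $j$.

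For $j>k$, both norms of $a_j$ are at most $\|a_{j-1}\|_{L_2}^2$. Consequently $\sum_j\|a_j\|_{L_2}^2\le k$. For $j\ge1$ we have
$$
|g_j|\le2a_j^2+\chi_{j+1}+\chi_j+|\dot\chi_j|.
$$
The input energy is therefore at most $c_0k$, independently of $\ell$. Finally, (5.2) gives $e^{-3}\alpha_j\ge(e^{-3}\alpha_{j-1})^2$, and so
$$
\alpha_\ell\ge(e^{-3}/8)^{2^{\ell-k}}\ge\exp(-6\cdot2^{\ell-k}).
$$
Part (a) follows from $S_\theta(x(2\ell-1))\ge4\alpha_\ell^2\varphi_\theta(1/d_\ell)$.

*Observability.* Repeat the construction with $a_1(t)=\frac18e^{1-t}$, which also satisfies (5.3). Now $g_0=0$, and $x(0)$ is $e/2$ times the first column of $B$. Since $P\ge\frac12BB^T$, we have $S_1(x(0))\le e^2/2<4$.

Along the trajectory $\tilde x$ from the origin with the same input, all $a_j$ vanish. Hence $\tilde y=0$ and $\int|y-\tilde y|^2\ge2\alpha_\ell^2$.

Multiply the equation for $P$ by $Q$ and the equation for $Q$ by $P$, and take traces. This gives the identity $\operatorname{tr}(B^TQB)=\operatorname{tr}(CPC^T)$, see [3]. Its right side is at most $d_\ell$, so $|x(0)|_Q^2\le2d_\ell$. As $|x(0)|_R^2\le1$, we get $|x(0)|_{Q_\theta}^2\le2d_\ell^\theta$. This proves (b), after enlarging $c_0$ if necessary. ∎

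For $\ell=k$, part (a) gives states with $L_c(x)\le c_0k/2$ and $S_0(x)\ge e^{-12}2^k\log2$. Thus Corollary 4.2 is attained up to a constant factor as $k\to\infty$.

Letting $\ell\to\infty$ in part (b) shows that Theorem 4.3(a) fails for $18\cdot2^{-k}\le\theta<1$, with any constant that is independent of the dimension. The exponent must therefore decay exponentially in the observability estimate as well.

### 5.2. Small energies

**Proposition 5.3.** *If $0<E\le\frac14$, then $\theta_*(E)\le1-10^{-4}E$.*

*Proof.* Let $L=\lceil96^2/E\rceil\le10^4/E$. For $1\le j\le\ell$ and $1\le i\le L$, consider the single-input cascade
$$
\dot\xi_{j,i}=-\xi_{j,i}+\xi_{j,i-1},\qquad\xi_{1,0}=u,\qquad\xi_{j+1,0}=s_j^2,\qquad s_j=L^{-1/2}\sum_{i=1}^L\xi_{j,i}.
$$
In these coordinates the identity matrix satisfies (2.1). Indeed, each block contributes the quadratic form $-\sum_{i=2}^L(z_i-z_{i-1})^2-z_L^2$. By Lemma 2.1, the Gramian exists, is positive definite, and is at most $I$.

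Put $\eta_j=2^{-L(2^j-1)}$, and take $x_{j,i}=2^{L-i}\eta_j\xi_{j,i}$ as the state. Then $\dot x_{j,i}=-x_{j,i}+\frac12x_{j,i-1}$ for $i\ge2$, while
$$
\dot x_{1,1}=-x_{1,1}+\tfrac12u,\qquad\dot x_{j+1,1}=-x_{j+1,1}+\tfrac12(\eta_js_j)^2 .
$$
Each $\eta_js_j$ is a linear form of norm at most one in the $j$th block of $x$. Hence $A+A^T\le-I$ and $HH^T+BB^T\le\frac14I$. This gives (3.1) and
$$
\frac d{dt}|x|^2\le-\tfrac34|x|^2+|x|^4+u^2.
$$
For input energy $E\le\frac14$, it follows that $|x|^2\le E$ and $J\le2E$. These trajectories thus belong to $\mathcal C(E)$.

In the new coordinates, $P\le\operatorname{diag}(4^{L-i}\eta_j^2)$. For $0<\theta\le1$ we have $\varphi_\theta(\lambda)\ge\lambda^\theta-1$, and hence
$$
S_\theta(x)\ge\eta_\ell^{2-2\theta}s_\ell^2-\tfrac14. \tag{5.4}
$$

Choose $u=\sqrt{E/L}$ on $[0,L]$ and $u=0$ afterwards. We have $s_j=h*\xi_{j,0}$, where
$$
h(t)=L^{-1/2}\sum_{i=1}^L\frac{t^{i-1}e^{-t}}{(i-1)!}.
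$$
Each summand is a probability density with mean at most $L$. Markov's inequality therefore gives $\int_0^{2L}h\ge\sqrt L/2$.

Let $m_j=L^{-1/2}\int_0^{3jL}s_j\,dt$. By positivity and the Cauchy–Schwarz inequality,
$$
m_1\ge\tfrac12\sqrt{EL}\ge48,\qquad m_{j+1}\ge\tfrac12\int_0^{3jL}s_j^2\,dt\ge\frac{m_j^2}{6j}.
$$
Induction gives $m_j\ge12j\,2^{2^j}$. Thus $s_\ell(t)\ge4L^{-1/2}2^{2^\ell}$ at some time $t$, and (5.4) yields
$$
S_\theta(x(t))\ge\frac{16}L\,2^{\,2^{\ell+1}(1-(1-\theta)L)}-\frac14 .
$$
For $\theta>1-1/L$, this is unbounded as $\ell\to\infty$. ∎

*Proof of Theorem 5.1.* On $\mathcal C(E)$ we may take $\gamma=1$, and then $q_\theta\le4Ee^{5E}\theta/(1-\theta)$. The lower bound follows from (4.2).

Letting $\ell\to\infty$ in Proposition 5.2(a), and using $18\log2>12$, we get $\theta_*(c_0k)\le18\cdot2^{-k}$. Since $\theta_*$ is nonincreasing, $1/\theta_*(E)-1$ grows at least exponentially as $E\to\infty$. By Proposition 5.3 and monotonicity, it is also at least $10^{-4}\min\{E,\frac14\}$ for every $E>0$. These two bounds imply $1/\theta_*(E)-1\ge cEe^{cE}$ for a sufficiently small $c>0$. ∎

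## 6. An Example: Burgers' Equation

We show that the constants in the reachability estimates can be independent of the discretization. Consider
$$
v_t=\nu v_{\xi\xi}-vv_\xi+\sum_kb_k(\xi)u_k(t)
$$
on $(0,\pi)$, with homogeneous Dirichlet conditions and $b_k\in L_2$. We use the Galerkin discretization in the basis $\phi_i=(2\nu/\pi)^{1/2}\sin(i\xi)/i$, $1\le i\le n$. Identifying a function $z$ with its coefficient vector, we have $|z|^2=\nu^{-1}\|z'\|_{L_2}^2$ and $z^T(A+A^T)z=-2\|z''\|_{L_2}^2$.

The vector $H^Tz$ is the symmetrization of the array $\nu^{-1}\int z''\phi_i\phi_j'$. The functions $\nu^{-1/2}\phi_j'$ are orthonormal in $L_2$, so Bessel's inequality gives
$$
|H^Tz|^2\le\nu^{-1}\sum_i\|z''\phi_i\|_{L_2}^2\le\frac\pi3\|z''\|_{L_2}^2 .
$$
Since $\|z''\|_{L_2}\ge\|z'\|_{L_2}$, inequality (3.1) holds with $\delta=\nu/2$ and $\gamma=1$.

Put $\beta^2=\sum_k\|b_k\|_{L_2}^2$. The energy inequality
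$$
\frac12\frac d{dt}\|v\|_{L_2}^2+\nu\|v_\xi\|_{L_2}^2\le\beta|u|\,\|v_\xi\|_{L_2}
$$
gives the gain $\kappa=\beta^2/\nu^3$. Whenever the Gramian exists, (4.3) therefore holds for every nonzero $L_2$ input, starting from the origin, with
$$
\theta=\Big(1+2\big(\beta^2\nu^{-3}+2\nu^{-1}\big)E\,e^{(1+2\beta^2\nu^{-3})E}\Big)^{-1}.
$$
This exponent does not depend on $n$.

## 7. Conclusions

The algebraic Gramians of a normalized QB system control reachability and observability along all square-integrable trajectories from the origin, once the Gramians are replaced by fractional powers. The admissible exponent differs from one by a quantity of order $E$ for small input energy. For systems of bounded gain, it decays exponentially for large $E$. Both rates are optimal among dimension-independent reachability estimates, although our large-energy examples use a growing number of inputs.

For $P>0$ and finite gain, the same method bounds the controllability energy on the whole state space, with the optimal order of growth. It also gives a trajectory-dependent error bound for balanced truncation. The results require solutions of (2.1) and (2.2), so they do not in general cover the truncated Gramians of [2].

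## Appendix A. The Integral Representations

*Proof of Lemma 2.2.* (a) Let $\mu_\theta$ be the probability measure with density proportional to $s^{-\theta}(1-s)^\theta$. Its $k$th moment is
$$
\frac{(1-\theta)(2-\theta)\cdots(k-\theta)}{(k+1)!}.
$$
Hence both sides of the asserted identity have the same Taylor series at $\lambda=0$. Both are analytic on $(-1,\infty)$, so they agree.

(b) The relation $sX_0z_0=X_1z_1$ is the optimality condition. A simultaneous diagonalization reduces the three identities to the scalar case $X_0=1$, $X_1=\lambda\ge0$, $z=1$. There $z_0=\lambda/(s+\lambda)$ and $K_s=g_s=s\lambda/(s+\lambda)$. The identities are then the beta integrals
$$
\int_0^\infty\frac{\lambda s^{\theta-1}}{s+\lambda}\,ds=\frac{\pi\lambda^\theta}{\sin\pi\theta},\qquad\int_0^\infty\frac{\lambda^2s^{\theta-1}}{(s+\lambda)^2}\,ds=(1-\theta)\frac{\pi\lambda^\theta}{\sin\pi\theta}.
$$

(c) We may assume $c_0>0$, since otherwise $F=0$. Applying $F$ to a splitting of $z$ shows that $K_s(Fz;Y_0,Y_1)\le K_s(z;c_0^2X_0,c_1^2X_1)$. Integrate against $\nu_\theta$, and use $(c_0^2X_0)\#_\theta(c_1^2X_1)=c_0^{2-2\theta}c_1^{2\theta}X_\theta$. ∎
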